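\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{ShapeFit with Noise and a Majority of Outliers: Optimal Error and a Sharp Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{ShapeFit with Noise and a Majority of Outliers}
\institute{}
\maketitle

\begin{abstract}
ShapeFit is a convex program that recovers camera locations from pairwise directions. Its existing guarantee in $\R^3$ requires the inliers to be noiseless and the outliers to be a vanishing fraction of the data. We remove both requirements. On a random graph of mean degree $d$, which may be polylogarithmic, let the inliers carry Gaussian noise of level $\sigma$, let any fixed fraction $q<1$ of the directions be random outliers, and let an adversary rewrite a further small fraction $\varepsilon$ at each camera. We prove that ShapeFit has mean error $O(\sigma(d^{-1/2}+\varepsilon))$, and that no estimator has a better rate. For $\sigma=0$ recovery is exact, even when the fraction of inliers tends to zero polynomially fast. For Gaussian locations we also find the boundary of exact recovery under random and adversarial outliers together, with sharp constants.
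\end{abstract}

\section{Introduction}

A global structure-from-motion (SfM) system (i) matches features between images, (ii) computes camera orientations and the directions between pairs of cameras, (iii) places all cameras in one frame, and (iv) refines the result by bundle adjustment. The last step is a local search, so it depends on an accurate answer from step (iii). That step is called \emph{location recovery}.

The directions that reach step (iii) contain three kinds of error. Correct matches give directions that are slightly perturbed. Failed matches give directions that are unrelated to the scene. Repeated structures give directions that are wrong in a coordinated way, and these are best treated as adversarial. We analyze the ShapeFit program when all three are present.

\subsection{Related work and contributions}

ShapeFit is due to Hand, Lee and Voroninski \cite{HLV}. Its guarantee in $\R^3$ is proved there and is the main theorem of Goldstein, Hand, Lee, Voroninski and Soatto \cite{GHLVS}. It concerns $n$ Gaussian locations, an Erd\H{o}s--R\'enyi graph with edge probability $p$, and at most $\gamma n$ corrupted edges at each vertex. Recovery is exact for $p\gtrsim n^{-1/5}\log^{3/5}n$ and $\gamma\lesssim p^5/\log^3n$.

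Lerman, Shi and Zhang \cite{LSZ} obtained $p\gtrsim n^{-1/3}\log^{1/3}n$ and $\gamma\lesssim p^{7/3}/\log^{9/2}n$ for the LUD program of \"Ozye\c{s}il and Singer \cite{OS}. The best range that we know in the literature is $p\gtrsim n^{-1/2}\log^{1/2}n$ and $\gamma\lesssim p/\log^{1/2}n$, obtained by Li, Shi and Lerman \cite{LSL} for a method that reweights triangles. Triangles are also used in \cite{CWS} to recover the directions themselves from point correspondences.

The theorems of \cite{GHLVS,HLV,LSZ,LSL} assume noiseless inliers, and in each of the ranges above the corrupted fraction $\gamma/p$ tends to zero. The experiments in \cite{GHLVS} suggest that more is true. They show an error that degrades gradually with the noise, and a phase transition at a large fraction of random outliers. For the synchronization of rotations, Wang and Singer \cite{WS} proved exact and stable recovery under random outliers, and Boumal et al.\ \cite{BSAB} gave Cram\'er--Rao bounds.

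\textbf{Summary of contributions.} We take the model used in the experiments of \cite{GHLVS} and add the adversary of their theorem. In this model we prove an error bound for ShapeFit (Theorem~\ref{thm:main}), a matching lower bound for all estimators (Theorem~\ref{thm:lower}), and a sharp phase transition for exact recovery (Theorem~\ref{thm:phase}). Theorem~\ref{thm:main} contains the theorem of \cite{GHLVS} and covers the other two ranges above.

\subsection{Problem formulation}

Write $|\cdot|$ for the Euclidean norm. For $x=(x_1,\dots,x_n)\in(\R^3)^n$ put $x_{ij}=x_i-x_j$, $\|x\|_1=\sum_i|x_i|$ and $\bar x=\frac1n\sum_ix_i$. The true locations $t_1,\dots,t_n$ are distinct, with distances $r_{ij}=|t_{ij}|$ and directions $u_{ij}=t_{ij}/r_{ij}$. Fix $p\in(0,1]$, $q\in[0,1)$ and $\sigma,\varepsilon\in[0,1]$, and put
\[ d=np,\qquad \alpha=1-q. \]
The observations are generated in three steps.
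\begin{enumerate}
\item Each pair $ij$ belongs to the edge set $E$ independently with probability $p$.
\item Independently for $i<j$, the vector $z_{ij}=-z_{ji}$ is uniform on the unit sphere with probability $q$. Otherwise it is an \emph{inlier},
\[ z_{ij}=\frac{u_{ij}+\sigma\eta_{ij}}{|u_{ij}+\sigma\eta_{ij}|},\qquad \eta_{ij}\sim\mathcal N(0,I_3). \]
\item An adversary who sees everything chooses $E_b\subset E$ of maximum degree at most $\varepsilon d$, and arbitrary unit vectors $v_{ij}=-v_{ji}$ for $ij\in E_b$. On the other edges $v_{ij}=z_{ij}$.
\end{enumerate}
We observe $E$ and $(v_{ij})_{ij\in E}$. The setting of \cite[Theorem 1]{GHLVS} is $q=\sigma=0$ and $\gamma=\varepsilon p$. Since $|P_{v^\perp}y|=|v\times y|$ for a unit vector $v$, ShapeFit is the program
\begin{equation}\label{eq:sf}
\min_x\ F(x):=\sum_{ij\in E}|v_{ij}\times x_{ij}|\quad\text{s.t.}\quad G(x):=\sum_{ij\in E}\ip{v_{ij}}{x_{ij}}=1,\quad\bar x=0 .
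\end{equation}
We measure the mean error after normalizing translation and scale:
\[ \err(x,t)=\frac1n\sum_i|Y_i(x)-Y_i(t)|,\quad Y_i(x)=\frac{x_i-\bar x}{\nu(x)},\quad \nu(x)=\frac1n\sum_j|x_j-\bar x| . \]
Recovery is \emph{exact} if \eqref{eq:sf} has a unique minimizer and its error is zero.

\subsection{Theoretical guarantees and practical implications}

Our first result holds for deterministic locations. For $B\ge1$, call $t$ \emph{$B$-regular} if $\frac1n\sum_i\exp(|t_i|^2/B^2)\le2$ and the second largest eigenvalue of the empirical covariance of the $t_i$ is at least $B^{-2}$. Planar and clustered configurations are allowed. Put
\[ R=1+\max_i|t_i|,\qquad \kappa=1+\sigma R,\qquad K=\begin{cases}\kappa&\text{if }q=0,\\ R&\text{if }q>0.\end{cases} \]

\begin{theorem}\label{thm:main}
For every $B$ there is $C_0$ with the following property. Let $n\ge C_0$, let $t$ be $B$-regular, and suppose that
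\begin{equation}\label{eq:hyp}
\alpha^4d\ge C_0\,\kappa^2K^2\log n,\qquad \varepsilon\le\frac{\alpha^2}{C_0\,\kappa R}.
\end{equation}
Then with probability at least $1-n^{-5}$, for all choices of the adversary, \eqref{eq:sf} has a minimizer and every minimizer $\hat x$ satisfies
\[ \err(\hat x,t)\le \frac{C_0\,\sigma}{\alpha^2}\Bigl(\frac1{\sqrt d}+\varepsilon\Bigr). \]
In particular, recovery is exact if $\sigma=0$.
\end{theorem}

Regularity gives $R\le1+B\sqrt{\log 2n}$. Independent $\mathcal N(0,I_3)$ locations are $5$-regular with probability $1-O(n^{-6})$, because $\exp(|t_i|^2/25)$ has mean below $3/2$ and a finite twelfth moment. So each row of the following table is sufficient for the conclusion, with probability at least $1-n^{-4}$.

\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Locations & Noise & Degree & Adversary\\\hline
Gaussian, $q=0$ & $\sigma\le\log^{-1/2}n$ & $d\gtrsim\log n$ & $\varepsilon\lesssim\log^{-1/2}n$\\
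Gaussian & $\sigma\le\log^{-1/2}n$ & $d\gtrsim\alpha^{-4}\log^2n$ & $\varepsilon\lesssim\alpha^2\log^{-1/2}n$\\
Gaussian & $\sigma\le1$ & $d\gtrsim\alpha^{-4}\log^3n$ & $\varepsilon\lesssim\alpha^2\log^{-1}n$\\
Regular, $R=O(1)$ & $\sigma\le1$ & $d\gtrsim\alpha^{-4}\log n$ & $\varepsilon\lesssim\alpha^2$\\\hline
\end{tabular}
\end{center}

The degree in the first row has the order needed for the graph to be connected. By the second row, an inlier fraction of order $n^{-1/4}\log^{1/2}n$ suffices for exact recovery on the complete graph. ShapeFit is not given $\sigma$, $q$ or $\varepsilon$. The next result shows that, for $q$ bounded away from $1$, knowing them would not improve the rate.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge1/c$ and $d\ge1$, and let the $t_i$ be independent $\mathcal N(0,I_3)$. Then there is a randomized adversary against which every estimator $\hat x$ satisfies
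\[ \Pr\bigl(\err(\hat x,t)\ge c\,\sigma(d^{-1/2}+\varepsilon)\bigr)\ge c . \]
\end{theorem}

For $\sigma=0$ we determine where exact recovery ends. Put
\begin{equation}\label{eq:const}
\lambda=\frac{\pi q}{4\alpha},\qquad s^2=\frac{q(2+\lambda^2)}3+\alpha\lambda^2,\qquad\Delta=\lambda+\sqrt{1+\lambda^2}.
\end{equation}

\begin{theorem}\label{thm:phase}
Let $\sigma=0$ and let the $t_i$ be independent $\mathcal N(0,I_3)$. Let $p,q,\varepsilon$ depend on $n$, with $q$ bounded away from $0$. Suppose that the limits
\[ a=\lim_{n\to\infty}\sqrt{\frac2\pi}\,\frac{s\log n}{\alpha\sqrt d},\qquad b=\lim_{n\to\infty}\frac{2(1+\sqrt2)}{\sqrt\pi}\,\frac{\Delta\varepsilon\sqrt{\log n}}{\alpha} \]
exist and are finite. If $b>0$, suppose also that $q$ is constant. Let
\[ \Phi=\max_{0\le\omega\le\pi/2}\,(a\sin2\omega+b\cos\omega). \]
Then the following hold with probability tending to $1$.
\begin{enumerate}
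\item[(i)] If $\Phi<1$, recovery is exact for all choices of the adversary.
\item[(ii)] If $\Phi>1$, then for some choice of the adversary no minimizer of \eqref{eq:sf} has error zero. If $b=0$, the choice $E_b=\emptyset$ suffices.
\end{enumerate}
\end{theorem}

Taking $\varepsilon=0$ gives the asymptotic position of the noiseless phase transition observed in \cite[Fig.~1]{GHLVS}:
\[ np=\Bigl(\frac{4q}{3\pi(1-q)^2}+\frac{\pi q^2(3-2q)}{24(1-q)^4}\Bigr)\log^2n . \]
Hence neither the factor $\alpha^{-4}$ nor the factor $\log^2n$ in the second row of the table can be improved for ShapeFit.

\subsection{Proof outline of Theorem 1}

The proof in \cite{HLV} charges each outlier its worst possible effect, which cannot succeed when outliers are the majority. We use a cancellation between the objective and the scale constraint. For one value of $\lambda$, the expectation of $F-\lambda G$ is minimized at $t$, edge by edge, whatever $\sigma$ and $q$ are (Lemma~\ref{lem:edge}). A rigidity inequality on the complete graph (Lemma~\ref{lem:rigid}) shows that this expectation grows quadratically near $t$ and linearly farther away. Its weights account for remote cameras, whose distance is poorly determined. A Gaussian comparison bounds the fluctuations in the same weights (Lemma~\ref{lem:fluct}), so no triangles of $E$ are needed. Convexity then confines the minimizer.

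The comparison with the complete graph goes back to \cite{HLV}, and the use of perturbations orthogonal to $t$ to \cite{LSZ}. Localization by convexity and symmetrization is standard for convex losses \cite{vdG}. Lemma~\ref{lem:fluct} is modeled on Talagrand's sampling argument in $L_1$ \cite{Tal}.

\section{Recovery from Noisy Directions}

In this section $t$ is $B$-regular, $n$ is large and $d\ge\log n$. The constants $c,C>0$ depend only on $B$ and may change from line to line. We write $j\sim i$ if $ij\in E$.

\subsection{Rigidity of the complete graph}

Put $w_i=1+|t_i|$. By regularity, $R\le C\sqrt{\log n}$ and each fixed power of $w_i$ has bounded average. Define norms on $\R^3$ by
\[ N_i(y)=\bigl(|y|+|t_i\times y|\bigr)/w_i . \]
Let $\hat t_i$ be a unit vector with $t_i=|t_i|\hat t_i$. Then
\begin{equation}\label{eq:N}
|y|\le w_iN_i(y),\qquad|\hat t_i\times y|\le N_i(y),\qquad|u_{ij}\times y|\le2w_jN_i(y).
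\end{equation}
The first two bounds are immediate. If $w_i\le2w_j$, the third follows from the first. Otherwise it follows from $r_{ij}\ge w_i/2$ and $|t_{ij}\times y|\le|t_i\times y|+|t_j||y|$.

Let $I=\{i:|t_i|\le M\}$. Since $\frac1n\sum_{i\notin I}w_i^2\le C/M^2$, we can fix $M=M(B)$ so that $|I|\ge n/2$ and the covariance of $(t_i)_{i\in I}$ has second eigenvalue at least $1/(2B^2)$. This also gives $\sum_{i<j}r_{ij}\ge cn^2$. The symbol $\avg$ always denotes an average over indices in $I$. Let
\[ \cV=\{h\in(\R^3)^n:\ \avg_jh_j=0,\ \avg_j\ip{h_j}{t_j}=0\}. \]
Every configuration is a translate of $\beta t+h$ for some $\beta\in\R$ and $h\in\cV$. Given $h$, write $e_{ij}=|u_{ij}\times h_{ij}|$, with the convention $u_{ii}=0$.

\begin{lemma}\label{lem:rigid}
For $h\in\cV$ and every $i\in[n]$, $\ N_i(h_i)\le C(\avg_je_{ij}+\avg_{j,k}e_{jk})$.
\end{lemma}

\begin{proof}
Put $\tilde t_j=t_j-\avg_kt_k$. Let $a_1,a_2$ be orthonormal eigenvectors of the covariance on $I$, with eigenvalues $\mu_1,\mu_2\ge c$. The functions $\chi_l(j)=\ip{\tilde t_j}{a_l}/\mu_l$ are bounded on $I$ and satisfy $\avg_j\chi_l(j)=0$ and $\avg_j\chi_l(j)t_j=a_l$. For any $y\in\R^3$ we have $|y|\le|a_1\times y|+|a_2\times y|$, and
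\[ \avg_j\chi_l(j)\,t_{ij}\times y=-a_l\times y,\qquad\avg_jt_{ij}\times y=\tilde t_i\times y . \]
Hence $|y|+|t_i\times y|\le C\avg_j|t_{ij}\times y|$. As $r_{ij}\le Cw_i$ for $j\in I$, this gives
\[ N_i(h_i)\le C\avg_j|u_{ij}\times h_i|\le C(\avg_je_{ij}+\avg_j|h_j|). \]

It remains to bound $\avg_j|h_j|$ by $C\bar e$, where $\bar e=\avg_{j,k}e_{jk}$. Take the array $(t_{jk}\times h_{jk})_{j,k\in I}$, subtract its row and column means, and add its overall mean. The result is $-(\tilde t_j\times h_k+\tilde t_k\times h_j)$. Therefore
\[ \avg_{j,k}|\tilde t_j\times h_k+\tilde t_k\times h_j|\le C\bar e . \]
Put $m_l=\avg_k\chi_l(k)h_k$. Averaging against $\chi_l(k)$, and then against $\chi_{l'}(j)$, gives
\[ \avg_j|\tilde t_j\times m_l+a_l\times h_j|\le C\bar e,\qquad|a_{l'}\times m_l+a_l\times m_{l'}|\le C\bar e . \]
The second bound with $l=l'$ shows that $|m_l-\beta_la_l|\le C\bar e$ for some scalars $\beta_l$. With $l\ne l'$ it then shows that $|\beta_1-\beta_2|\le C\bar e$. The first bound now gives $\avg_j|a_l\times(h_j-\beta_1\tilde t_j)|\le C\bar e$ for $l=1,2$, so $\avg_j|h_j-\beta_1\tilde t_j|\le C\bar e$. Finally, $\avg_j\ip{h_j}{\tilde t_j}=0$ and $\avg_j|\tilde t_j|^2\ge c$ force $|\beta_1|\le C\bar e$. \qed
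\end{proof}

\subsection{The expected Lagrangian}

Let $\Theta$ be the angle between $z_{ij}$ and $u_{ij}$. Its law does not depend on the pair. Put
\[ m=\E\cos\Theta,\qquad\lambda=\frac{\E\sin\Theta}{m},\qquad\ell_v(y)=|v\times y|-\lambda\ip vy . \]
For $\sigma=0$ this $\lambda$ agrees with \eqref{eq:const}. By symmetry, $\E z_{ij}=mu_{ij}$. The mean of $\cos\Theta$ for an inlier is a positive continuous function of $\sigma\in[0,1]$, so $c\alpha\le m\le\alpha$. An inlier satisfies $\sin\Theta\le\sigma|\eta_{ij}|$ and $|z_{ij}-u_{ij}|\le2\sigma|\eta_{ij}|$. It follows that $1+\lambda\le C/\alpha$, and that $\lambda\le C\sigma$ if $q=0$.

For $e,f\ge0$ let $\varphi(e,f)=e^2/(e+f)$, with $\varphi(0,0)=0$. This function is convex and positively homogeneous, hence subadditive. It increases in $e$ and decreases in $f$.

\begin{lemma}\label{lem:edge}
Let $z=z_{ij}$ and $u=u_{ij}$. Then $\E\ell_z(u)=0$, and for all $y\in\R^3$,
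\[ \E\ell_z(y)\ge c\alpha\,\varphi(|u\times y|,\sigma|y|). \]
\end{lemma}

\begin{proof}
The first claim is the definition of $\lambda$. Write $z=\cos\Theta\,u+\sin\Theta\,o$, where $o$ is a uniform unit vector in $u^\perp$, independent of $\Theta$. Write $y=y_0u+y'$ with $y'\perp u$. The vectors $u\times o$ and $\sin\Theta\,u-\cos\Theta\,o$ form an orthonormal basis of $z^\perp$. So $|z\times y|$ is the length of the planar vector
\[ \bigl(\,|\ip{y'}{u\times o}|,\ \ y_0\sin\Theta-\cos\Theta\ip{y'}{o}\,\bigr). \]
Its mean over $o$ is $(y_1,y_0\sin\Theta)$, where $y_1=2|y'|/\pi$. Also $\lambda\E\ip zy=y_0\E\sin\Theta$. By Jensen's inequality,
\[ \E\ell_z(y)\ge\E\Bigl[\sqrt{y_1^2+y_0^2\sin^2\Theta}-|y_0|\sin\Theta\Bigr]\ge\E\varphi(y_1,2|y_0|\sin\Theta). \]
Discard the outliers and apply Jensen's inequality to the inliers, for which $\sin\Theta$ has mean at most $2\sigma$. This gives the lower bound $\alpha\varphi(y_1,4\sigma|y|)$. \qed
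\end{proof}

Let $L=F-\lambda G=\sum_{ij\in E}\ell_{v_{ij}}(x_{ij})$. Let $L^0$ and $G^0$ denote $L$ and $G$ computed from $z$ in place of $v$. Then $\E L^0(t)=0$. For $\sigma>0$ put
\[ H(h)=\sum_iH_i,\qquad H_i=\frac{N_i(h_i)^2}{\sigma w_i+\kappa N_i(h_i)} . \]

\begin{lemma}\label{lem:mean}
If $h\in\cV$ and $\|h\|_1\le n$, then $\E L^0(t+h)\ge c\alpha d\,H(h)$.
\end{lemma}

\begin{proof}
Put $x=t+h$ and $\varphi_{ij}=\varphi(e_{ij},\sigma|x_{ij}|)$. Since $\avg_j|x_j|\le C$, the properties of $\varphi$ and Lemma~\ref{lem:rigid} give
\[ \avg_j\varphi_{ij}+\avg_{j,k}\varphi_{jk}\ge\varphi\bigl(cN_i(h_i),\,C\sigma(w_i+|h_i|)\bigr)\ge cH_i . \]
The last step uses $|h_i|\le RN_i(h_i)$. Summing over $i$ yields $\sum_{i<j}\varphi_{ij}\ge cnH(h)$. By Lemma~\ref{lem:edge}, $\E L^0(x)\ge c\alpha p\sum_{i<j}\varphi_{ij}$. \qed
\end{proof}

\subsection{Fluctuations}

Let $Q_i=\sum_{j\sim i}(w_j^2+|\eta_{ij}|^2)$, where $\eta_{ji}=-\eta_{ij}$, and let $Q=\max_iQ_i$. Every degree is at most $Q$. For small $c$, regularity gives
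\[ \E e^{cQ_i}\le\exp\Bigl(p\sum_{j\ne i}\E e^{c(w_j^2+|\eta_{ij}|^2)}\Bigr)\le e^{Cd}. \]
Since $d\ge\log n$, it follows that
\begin{equation}\label{eq:Q}
\Pr(Q\ge Cd+\tau)\le n^{-8}e^{-c\tau}\qquad(\tau\ge0).
\end{equation}
By \eqref{eq:Q} and Bernstein's inequality, with probability at least $1-n^{-7}$,
\begin{equation}\label{eq:event}
\begin{gathered}
Q\le Cd,\qquad\max_i\Bigl|\sum_{j\sim i}z_{ij}-mp\sum_ju_{ij}\Bigr|\le C\sqrt{d\log n},\\
|L^0(t)|+\Bigl|G^0(t)-mp\sum_{i<j}r_{ij}\Bigr|\le C\alpha^{-1}\sqrt{nd\log n}.
\end{gathered}
\end{equation}
In the second line the summands are bounded by $CR/\alpha$ and have total variance at most $Cnd/\alpha^2$.

We also need a uniform bound on
\[ Z(h)=L^0(t+h)-L^0(t)-\E L^0(t+h). \]
We use Fernique's comparison theorem \cite[Theorem 3.15]{LT}. It states that if two centered Gaussian vectors satisfy $\E(W'_h-W'_{h'})^2\le\E(W_h-W_{h'})^2$ for all indices $h,h'$, then $\E\max|W'_h-W'_{h'}|^k\le\E\max|W_h-W_{h'}|^k$ for all $k\ge1$. By monotone convergence it extends to continuous processes on a compact set.

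\begin{lemma}\label{lem:fluct}
Let $\cK\subset(\R^3)^n$ be a fixed compact set containing $0$. Let $U,V\ge0$ be such that for all $h\in\cK$ and $\xi\in[0,\infty)^n$,
\begin{equation}\label{eq:UV}
\sum_i\xi_iN_i(h_i)\le U\Bigl(\frac1n\sum_iw_i\xi_i^2\Bigr)^{1/2}+V\max_i\xi_i .
\end{equation}
Then $\sup_{\cK}|Z|\le C\alpha^{-1}\bigl(U\sqrt d+VK\sqrt{d\log n}\bigr)$ with probability at least $1-n^{-8}$.
\end{lemma}

\begin{proof}
Let $k=\lceil8\log n\rceil$. By Markov's inequality it suffices to prove the bound for the $L^k$ norm of $\sup_\cK|Z|$. The process $Z$ is a sum of independent centered terms, one for each pair. By symmetrization its supremum has $L^k$ norm at most $C$ times that of $\sup_\cK|W'|$, where
\[ W'_h=\sum_{ij\in E}\gamma_{ij}\bigl(\ell_{z_{ij}}(t_{ij}+h_{ij})-\ell_{z_{ij}}(t_{ij})\bigr) \]
and the $\gamma_{ij}$ are independent standard Gaussians. Condition on the data. With independent standard Gaussian vectors $g_{ij},g'_{ij}$, define $W$ and the vectors $X_i$ by
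\[ W_h=\sum_{ij\in E}\bigl(\ip{g_{ij}}{z_{ij}\times h_{ij}}+\lambda\ip{g'_{ij}}{h_{ij}}\bigr)=\sum_i\ip{X_i}{h_i}. \]
We have $|\ell_z(y)-\ell_z(y')|^2\le2|z\times(y-y')|^2+2\lambda^2|y-y'|^2$, so the comparison theorem applies to $W'$ and $\sqrt2W$. As $W'_0=0$, it suffices to bound $\sup_\cK|W|$. This is at most the right side of \eqref{eq:UV} with $\xi_i=\max\{\ip{X_i}y:N_i(y)\le1\}$.

For the first term, $\xi_i\le w_i|X_i|$. The quantity $(\frac1n\sum_iw_i^3|X_i|^2)^{1/2}$ has conditional second moment at most $CQ/\alpha^2$. As a function of $(g,g')$ it is Lipschitz with constant $C\alpha^{-1}(R^3Q/n)^{1/2}$. Since $kR^3\le n$, Gaussian concentration bounds its conditional $L^k$ norm by $C\sqrt Q/\alpha$.

For the second term, complete $\hat t_i$ to an orthonormal basis $\hat t_i,o,o'$. By \eqref{eq:N}, $\xi_i$ is at most the sum of $|\ip{X_i}y|$ over $y\in\{w_i\hat t_i,o,o'\}$. Each such $y$ has $N_i(y)=1$ and $|y|\le R$, and $\ip{X_i}y$ is Gaussian with variance
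\[ \sum_{j\sim i}\bigl(|z_{ij}\times y|^2+\lambda^2|y|^2\bigr)\le CK^2Q/\alpha^2 . \]
For $q>0$ this bound follows from $|y|\le R=K$. For $q=0$ it follows from $\lambda\le C\sigma$ and $|z_{ij}\times y|\le2w_j+2\sigma R|\eta_{ij}|$. So $\max_i\xi_i$ has conditional $L^k$ norm at most $CK\sqrt{Q\log n}/\alpha$. Finally, $\|Q\|_{L^k}\le Cd$ by \eqref{eq:Q}. \qed
\end{proof}

\subsection{Proof of Theorem 1}

When $G(t)>0$, put
\[ \lambda_*=\frac{F(t)}{G(t)}=\lambda+\frac{L(t)}{G(t)},\qquad L_*=F-\lambda_*G . \]
The function $L_*$ is convex, positively homogeneous and translation invariant, and $L_*(t)=0$.

\begin{lemma}\label{lem:cone}
Suppose that $G(t)>0$, and that a bounded set $\cK$ contains every $h\in\cV$ with $L_*(t+h)\le0$. Then \eqref{eq:sf} has a minimizer, and every minimizer is a translate of $\beta(t+h)$ with $\beta>0$ and $h\in\cK$.
\end{lemma}

\begin{proof}
The point $(t-\bar t)/G(t)$ is feasible with value $\lambda_*$, and a seminorm attains its minimum on a nonempty affine subspace. So minimizers exist, and each minimizer $\hat x$ has $L_*(\hat x)\le0$. Write $\hat x$ as a translate of $\beta t+h'$ with $h'\in\cV$. For every positive $\tau\ge\beta$,
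\[ L_*(\tau t+h')\le L_*(\hat x)+(\tau-\beta)L_*(t)\le0, \]
so $h'/\tau\in\cK$. If $\beta\le0$, letting $\tau\to0$ gives $h'=0$. Then $G(\hat x)=\beta G(t)\le0$, which is impossible. Hence $\beta>0$, and we take $\tau=\beta$. \qed
\end{proof}

Assume first that $\sigma>0$. Put $\rho_0=\alpha^{-2}(d^{-1/2}+\varepsilon)$ and $\vartheta=C_0^{-1/2}$. By \eqref{eq:hyp},
\begin{equation}\label{eq:small}
\kappa R\rho_0\le C\vartheta,\qquad\kappa K\sqrt{d\log n}\le\vartheta\alpha^2d .
\end{equation}
Let $\rho=A\rho_0$. We will choose the constant $A$ large, and then $C_0$ large in terms of $A$. The constants $c,C$ depend on neither. In particular we may assume that $\kappa R\rho$ is small.

\emph{Effect of the adversary.} Work on the event \eqref{eq:event}. For any $x$ and any admissible $E_b$,
\begin{equation}\label{eq:adv}
\sum_{ij\in E_b}|x_{ij}|\le\varepsilon d\,\|x\|_1 .
\end{equation}
Taking $x=t$ shows that $|L(t)|$ and $|G(t)-mp\sum_{i<j}r_{ij}|$ are at most $C\alpha dn\rho_0$. Hence $G(t)\ge c\alpha dn$ and $|\lambda_*-\lambda|\le C\rho_0$. Next,
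\[ \Bigl|\sum_{j\sim i}v_{ij}\Bigr|\le\alpha d+C\sqrt{d\log n}+2\varepsilon d\le C\alpha d, \]
so $|G(h)|\le C\alpha d\|h\|_1$. By \eqref{eq:adv}, passing from $L^0$ to $L$ changes the increment from $t$ to $t+h$ by at most $2(1+\lambda)\varepsilon d\|h\|_1\le C\alpha d\rho_0\|h\|_1$. Since $L_*(t+h)=L(t+h)-L(t)-(\lambda_*-\lambda)G(h)$, we obtain for all $h$
\begin{equation}\label{eq:key}
L_*(t+h)\ge\E L^0(t+h)-|Z(h)|-C\alpha d\rho_0\|h\|_1 .
\end{equation}

\emph{Localization.} Let $\cK=\{h\in\cV:H(h)\le n\sigma\rho^2\}$, a compact set. Considering which term in the denominator of $H_i$ is larger gives
\[ N_i(h_i)\le\sqrt{2\sigma w_iH_i}+2\kappa H_i . \]
By the Cauchy--Schwarz inequality, \eqref{eq:UV} holds with $U=2n\sigma\rho$ and $V=2\kappa n\sigma\rho^2$. Taking $\xi_i=w_i$ there gives
\begin{equation}\label{eq:l1}
\|h\|_1\le Cn\sigma\rho(1+\kappa R\rho)\le Cn\sigma\rho\le n\qquad(h\in\cK).
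\end{equation}
By Lemma~\ref{lem:fluct} and \eqref{eq:small}, with probability at least $1-n^{-8}$ we have $\sup_\cK|Z|\le C\alpha d\,n\sigma\rho^2(A^{-1}+\vartheta)$. Lemma~\ref{lem:mean}, \eqref{eq:key} and \eqref{eq:l1} now give
\[ L_*(t+h)\ge\alpha d\bigl(cH(h)-C(A^{-1}+\vartheta)\,n\sigma\rho^2\bigr)\qquad(h\in\cK). \]
For large $A$ and $C_0$ this is positive whenever $H(h)=n\sigma\rho^2$. If $h\in\cV\setminus\cK$, the segment from $0$ to $h$ contains such a point, so $L_*(t+h)>0$ by convexity.

By Lemma~\ref{lem:cone}, every minimizer equals $t+h$ up to translation and positive scale, for some $h\in\cK$. Since $\nu(t)\ge n^{-2}\sum_{i<j}r_{ij}\ge c$, the bound \eqref{eq:l1} gives
\[ \err(\hat x,t)\le\frac{4\|h\|_1}{n\,\nu(t)}\le CA\sigma\rho_0 . \]
The two events used do not depend on the adversary. This proves the theorem for $\sigma>0$.

If $\sigma=0$, the inequality of Lemma~\ref{lem:edge} remains true with any $\sigma'\in(0,1/R]$ in place of $\sigma$. Define $\kappa$, $H$ and $\cK$ with $\sigma'$, which at most doubles $\kappa$. The same argument shows that, with probability at least $1-n^{-5}$, the error is at most $CA\sigma'\rho_0$ for all adversaries and all minimizers. These events decrease as $\sigma'\to0$, and on their intersection recovery is exact. \qed

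\section{Optimality of the Error Rate}

We prove Theorem~\ref{thm:lower} by testing one location at a time, as in Assouad's method \cite{Tsy}. The adversary exploits a common component of nearby noise laws, as in lower bounds for Huber's contamination model \cite{CGR}.

\subsection{Reduction to a coupling}

We may assume $\sigma>0$. Tile $\R^3$ by cubes of side $\tau=c_0\sigma\max(d^{-1/2},\varepsilon)$, where $c_0\le1$ is a small constant. Fix $i$. Obtain $t'$ from $t$ by redrawing $t_i$ from the Gaussian law conditioned on its cube. Then $t'$ has the same law as $t$.

The Gaussian density varies by a bounded factor on each cube that meets the unit ball, and $\E|t_1|\in(1,2)$. So there is an absolute $c_1>0$ such that, for large $n$, with probability at least $c_1$,
\[ |t_i|\le1,\qquad|t_i-t_i'|\ge\tau/4,\qquad|\bar t|\le1,\qquad\nu(t),\nu(t')\in[1,2]. \]
As $|\nu(t)-\nu(t')|\le2|t_i-t'_i|/n$, on this event
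\[ |Y_i(t)-Y_i(t')|\ge\Bigl(\frac{1-1/n}2-\frac4n\Bigr)|t_i-t_i'|\ge\frac\tau{12}. \]

Below we give an adversary, independent of $i$, for which the observations under $t$ and $t'$ can be coupled to agree with probability at least $1-Cc_0$. Take $c_0$ with $Cc_0\le c_1/2$. Then with probability at least $c_1/2$, a given estimator misses $Y_i$ by at least $\tau/24$ in one of the two experiments. The experiments have the same law, so
\[ \Pr\bigl(|Y_i(\hat x)-Y_i(t)|\ge\tau/24\bigr)\ge c_1/4\qquad\text{for every }i. \]
The fraction of indices with such an error is therefore at least $c_1/8$ with probability at least $c_1/8$. In that case $\err(\hat x,t)\ge c_1\tau/192$, as required.

\subsection{Construction of the coupling}

Moving $t_j$ and $t_k$ within their cubes changes $u_{jk}$ by at most $7\tau/r_{jk}$. Also $\E[r_{jk}^{-2}\mid t_j]\le C$, because $|y|^{-2}$ is locally integrable in $\R^3$.

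If $\varepsilon\le d^{-1/2}$, the adversary does nothing. Given $t,t'$ and $E$, the Kullback--Leibler divergence between the two laws of the observations is at most $\sum_{j\sim i}|u_{ij}-u'_{ij}|^2/(2\sigma^2)$. Its mean is at most $Cd\tau^2/\sigma^2=Cc_0^2$, and Pinsker's inequality gives the coupling.

Now let $\varepsilon>d^{-1/2}$. Consider the set of directions $u$ compatible with the cubes of $t_j$ and $t_k$. Let $D_{jk}\le14\tau/r_{jk}$ be its diameter, and fix an element $u^0$ of it. The density of each $\mathcal N(u,\sigma^2I_3)$ is at least
\[ (2\pi\sigma^2)^{-3/2}\exp\bigl(-(|y-u^0|+D_{jk})^2/(2\sigma^2)\bigr). \]
This function has integral $1-\pi_{jk}$, where $\pi_{jk}\le CD_{jk}/\sigma$ depends only on the cubes. So $z_{jk}$ can be generated as follows. With probability $\pi_{jk}$, \emph{mark} the edge and draw from a law that depends on $t_j,t_k$. Otherwise draw from a law that depends only on the cubes.

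The adversary samples the marks from their conditional law given $t,E,z$. Call a vertex \emph{heavy} if it has more than $\varepsilon d$ marked edges. The adversary overwrites with a fixed vector every marked edge that has no heavy endpoint. This respects the degree bound.

Use the same graph, marks and draws for $t$ and $t'$, except for the draws on marked edges at $i$. The observations agree unless some marked edge at $i$ has a heavy endpoint. By symmetry among the vertices, this has probability at most $2\E[X;X>\varepsilon d]$, where $X$ is the marked degree of vertex $1$. Given $t_1$, the variable $X$ is binomial with mean $\mu\le Cd\tau/\sigma=Cc_0\varepsilon d$. Hence, for small $c_0$,
\[ \E[X;X>\varepsilon d\mid t_1]\le\sum_{k>\varepsilon d}k\,(e\mu/k)^k\le\sum_{k\ge1}k\,(Cc_0)^k\le C'c_0 . \]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{The Phase Transition}

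We now prove Theorem~\ref{thm:phase}. The transition is decided at remote cameras. At distance $r$ from the origin, the inlier edges can resist a radial force of about $\Pi/r$, and we compare this with the force exerted by the outliers and the scale constraint. Here and below
\[ \Pi=\sqrt{\pi/2}\;\alpha d,\qquad\Gamma=\alpha d/\sqrt{\log n}. \]
Since $q$ is bounded away from $0$, both $s$ and $\Delta$ have order $1/\alpha$. The hypotheses say that
\begin{equation}\label{eq:ab}
\frac{s\sqrt d\,\log n}{\Pi}\to a,\qquad\frac{(1+\sqrt2)\Delta\varepsilon d\sqrt{2\log n}}{\Pi}\to b .
\end{equation}
Thus $\alpha^4d\ge c\log^2n$, and both $\alpha^{-1}\sqrt{d\log n}$ and $\Delta\varepsilon d$ are $O(\Gamma)$.

Fix a small $\theta>0$ and let $S=\{i:|t_i|\ge\theta\sqrt{\log n}\}$. Constants may now depend on $a$, $b$ and the lower bound for $q$, but not on $\theta$. All estimates hold with probability tending to $1$, uniformly over the vertices and the adversary. We may assume that $t$ is $5$-regular, so that $|S|=o(n)$, and that \eqref{eq:event} holds. Let $E_{\rm in}$ be the set of inlier edges before the adversary acts. It is an Erd\H{o}s--R\'enyi graph with edge probability $\alpha p$.

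\subsection{The force on a camera}

For $v\ne\pm u_{ij}$ let $\zeta_{ij}(v)$ be the gradient of $\ell_v$ at $t_{ij}$. For $v=\pm u_{ij}$ let $\zeta_{ij}(v)=-\lambda v$. In both cases $|\zeta_{ij}(v)|\le1+\lambda$ and $\ip{\zeta_{ij}(v)}{u_{ij}}=\ell_v(u_{ij})$. As $v$ varies, $\ell_v(u_{ij})$ ranges over $[-\lambda,\sqrt{1+\lambda^2}]$, an interval of length $\Delta$. For $v=z_{ij}$ it has mean $0$ and variance $s^2$. By rotational symmetry about $u_{ij}$, it follows that $\E\zeta_{ij}(z_{ij})=0$. Put
\[ \delta_{ij}=\ell_{v_{ij}}(u_{ij})-\ell_{z_{ij}}(u_{ij})\in[-\Delta,\Delta]. \]

Since $\E r_{12}=\sqrt2\,\E|t_1|$, the law of large numbers, \eqref{eq:event} and \eqref{eq:adv} give $G(t)=(1+o(1))\alpha d\|t\|_1/\sqrt2$. They also give
\begin{equation}\label{eq:mult}
(\lambda_*-\lambda)\alpha d=T+o(\Gamma),\qquad T:=\frac{\sqrt2}{\|t\|_1}\sum_{jk\in E_b}r_{jk}\delta_{jk},\qquad|T|\le\sqrt2\,\Delta\varepsilon d .
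\end{equation}
Let $E_0=\{ij\in E:v_{ij}=\pm u_{ij}\}$. The one-sided derivative of $L_*$ at $t$ in the direction $h$ is
\begin{equation}\label{eq:der}
L_*'(h)=\sum_{ij\in E_0}e_{ij}+\sum_i\ip{f_i}{h_i},
\end{equation}
where
\[ f_i=\sum_{j\sim i}\zeta_{ij}(z_{ij})+\sum_{j:\,ij\in E_b}\bigl(\zeta_{ij}(v_{ij})-\zeta_{ij}(z_{ij})\bigr)-(\lambda_*-\lambda)\sum_{j\sim i}v_{ij}. \]
The first term is $O(\Gamma)$ by Bernstein's inequality, the second by the degree bound, and the third by \eqref{eq:event} and \eqref{eq:mult}. So $|f_i|\le C\Gamma$ for all $i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:wb}
\sum_{j:\,ij\in E_b}w_j\le\sqrt{\varepsilon d\,Q}=o(\alpha d).
\end{equation}

For $i\in S$ put $g_i=-(s\sqrt d)^{-1}\sum_{j\sim i}\ip{\zeta_{ij}(z_{ij})}{\hat t_i}$. We claim that
\begin{equation}\label{eq:radial}
-\ip{f_i}{\hat t_i}=s\sqrt d\,g_i-\sum_{j:\,ij\in E_b}\delta_{ij}+T+o(\Gamma).
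\end{equation}
Indeed, $|u_{ij}-\hat t_i|\le2|t_j|/|t_i|$, and the mean of this over $j\in[n]$ is $o(1)$. So \eqref{eq:event} gives $\sum_{j\sim i}v_{ij}=\alpha d(\hat t_i+o(1))$, which accounts for $T$. If $b=0$, the second term of $f_i$ and the sum of the $\delta_{ij}$ are both $o(\Gamma)$. If $b>0$, then $\alpha$ is constant, and by \eqref{eq:wb} replacing $\hat t_i$ with $u_{ij}$ in that term costs $o(d/|t_i|)=o(\Gamma)$. This proves \eqref{eq:radial}.

The same bound on $|u_{ij}-\hat t_i|$ shows that, given $t$, the variable $g_i$ is a sum of independent centered terms of size $O(d^{-1/2})$ with total variance $1+o(1)$.

\subsection{Exact recovery when $\Phi<1$}

By convexity and Lemma~\ref{lem:cone} with $\cK=\{0\}$, it suffices to show that $L_*'(h)>0$ for every nonzero $h\in\cV$. Put
\[ \mathcal E=\frac1n\sum_{i<j}e_{ij},\qquad\mathcal M=\sum_iN_i(h_i). \]
Lemma~\ref{lem:rigid} gives $0<\mathcal M\le C\mathcal E$.

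\emph{The inlier edges.} Apply Lemma~\ref{lem:fluct} to the graph $E_{\rm in}$ with $q=\sigma=0$, the set $\{\mathcal M\le1\}$, $U=0$ and $V=1$. By homogeneity,
\[ \sum_{ij\in E_{\rm in}}e_{ij}\ge\alpha d\,\mathcal E-C\sqrt{\alpha d\log n}\;\mathcal M . \]
By \eqref{eq:N} and \eqref{eq:wb}, $\sum_{ij\in E_b}e_{ij}=o(\alpha d)\mathcal M$. Since $E_0\supset E_{\rm in}\setminus E_b$,
\begin{equation}\label{eq:resist}
\sum_{ij\in E_0}e_{ij}\ge(1-o(1))\,\alpha d\,\mathcal E .
\end{equation}

\emph{Remote cameras.} We have $\E|t_1\times y|=\sqrt{\pi/2}\,|y|$. Choose $M'$ so that restricting this expectation to $|t_1|\le M'$ loses at most a fraction $\theta/2$, and let $J=\{j:|t_j|\le M'\}$. By the law of large numbers, the seminorms
\[ (y',y)\mapsto\frac1n\sum_{j\in J}|y'-t_j\times y| \]
converge uniformly on the unit sphere of $\R^6$ to the norm $\E[\,|y'-t_1\times y|;|t_1|\le M']$. This norm is convex and even in $y'$, so for fixed $y$ it is smallest at $y'=0$. For $i\in S$, take $y'=t_i\times y$ and use $r_{ij}\le|t_i|+M'$. For large $n$ this gives
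\[ \frac1n\sum_{j\in J}|u_{ij}\times y|\ge(1-\theta)\sqrt{\pi/2}\;\frac{|y|}{|t_i|}\qquad(y\in\R^3). \]
The sets $S$ and $J$ are disjoint, and $\frac{|S|}n\sum_{j\in J}|h_j|=o(\mathcal M)$. Summing $e_{ij}\ge|u_{ij}\times h_i|-|h_j|$ over $S\times J$ therefore yields
\begin{equation}\label{eq:cap}
(1-\theta)\,\Pi\sum_{i\in S}\frac{|h_i|}{|t_i|}\le(1+o(1))\,\alpha d\,\mathcal E .
\end{equation}

\emph{The forces.} Since $d\gg\log n$, Bernstein's inequality gives $\Pr(|g_i|\ge g\mid t)\le2e^{-(1-o(1))g^2/2}$ for $i\in S$ and $0\le g\le C\sqrt{\log n}$. So the conditional probability that $|t_i|^2+g_i^2>2(1+\theta)\log n$ is at most
\[ \min\bigl(1,\,n^{-1-\theta+o(1)}e^{|t_i|^2/2}\bigr)\le\bigl(n^{-1-\theta+o(1)}e^{|t_i|^2/2}\bigr)^{1/(1+\theta/2)} . \]
The right side has expectation $o(1/n)$. Hence $|t_i|^2+g_i^2\le2(1+\theta)\log n$ for all $i\in S$. Write $(|t_i|,|g_i|)$ in polar coordinates. By \eqref{eq:radial} and \eqref{eq:ab},
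\[ |t_i|\,|\ip{f_i}{\hat t_i}|\le|t_i|\bigl(s\sqrt d\,|g_i|+(1+\sqrt2)\Delta\varepsilon d+o(\Gamma)\bigr)\le\bigl((1+\theta)\Phi+o(1)\bigr)\Pi . \]
By \eqref{eq:N}, the part of $h_i$ orthogonal to $\hat t_i$ contributes at most $C\Gamma N_i(h_i)$ to $|\ip{f_i}{h_i}|$. For $i\notin S$ we have $|\ip{f_i}{h_i}|\le C\Gamma w_iN_i(h_i)\le C\theta\alpha dN_i(h_i)$. Together with \eqref{eq:cap}, these bounds give
\[ \sum_i|\ip{f_i}{h_i}|\le\Bigl(\frac{1+\theta}{1-\theta}\,\Phi+C\theta+o(1)\Bigr)\alpha d\,\mathcal E . \]
For small $\theta$ the factor in parentheses stays below a constant less than $1$. Then \eqref{eq:der} and \eqref{eq:resist} give $L_*'(h)>0$. This proves (i).

\subsection{Failure when $\Phi>1$}

It suffices to find $h$ with $L'_*(h)<0$. Then, for small $\tau>0$, the configuration $t+\tau h$ has $G>0$ and $F/G<\lambda_*$, so after normalization it has a smaller objective than the truth.

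Choose $\omega\in(0,\pi/2)$ with $\Phi':=a\sin2\omega+b\cos\omega>1$. Put
\[ r=\sqrt{2(1-\theta)\log n}\,\cos\omega,\qquad g=\sqrt{2(1-\theta)\log n}\,\sin\omega . \]
Take $\theta$ so small that $(1-3\theta)\Phi'>1$ and $S':=\{i:r\le|t_i|\le r+1\}\subset S$.

\emph{Choice of a camera.} We have $|S'|=n^{1+o(1)}e^{-r^2/2}=o(n)$. For $i\in S'$, the edges inside $S'$ contribute $o(\sqrt{\log n})$ to $g_i$, by Bernstein's inequality. The remaining parts of the $g_i$, $i\in S'$, are independent given $t$.

We apply Kolmogorov's lower bound \cite[Lemma 8.1]{LT}. It states that a sum of independent centered terms of size at most $\beta$, with total variance $1+o(1)$, exceeds $g$ with probability at least $e^{-(1+o(1))g^2/2}$, provided that $g\to\infty$ and $g\beta\to0$. Here $\beta=O(d^{-1/2})$ and $|S'|e^{-g^2/2}=n^{\theta+o(1)}$. So some $i\in S'$ has $g_i\ge(1-o(1))g$. Fix this $i$, and let $h_i=\hat t_i$ and $h_j=0$ for $j\ne i$.

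\emph{Its resistance.} Now $e_{ij}=|t_j\times\hat t_i|/r_{ij}\le1$. By regularity, the indices $j$ with $|t_j|>\sqrt r$ form a fraction $o(1/r)$ of all indices. The others have $r_{ij}\ge r-\sqrt r$. The law of large numbers, uniformly over unit vectors $\hat t_i$, gives $\alpha p\sum_je_{ij}\le(1+o(1))\Pi/r$. Since $\Pi/r\gg\log n$, Bernstein's inequality gives the same bound for the sum over $E_{\rm in}$, simultaneously for all possible $i\in S'$. By \eqref{eq:N} and \eqref{eq:wb}, the edges of $E_b$ add $o(\Gamma)$. Thus
\begin{equation}\label{eq:weak}
\sum_{j:\,ij\in E_0}e_{ij}\le(1+o(1))\,\Pi/r .
\end{equation}

\emph{The adversary.} If $b=0$, take $E_b=\emptyset$. If $b>0$, then $q$ is constant, $\varepsilon\to0$ and $\varepsilon d\gg\log n$. In this case the adversary makes two changes.

First, by Chernoff's bound every vertex has at least $c(\theta,q)d$ edges on which $\ell_z(u)\ge\sqrt{1+\lambda^2}-\theta\Delta$. On $\lfloor\varepsilon d\rfloor$ such edges at $i$, set $v_{ij}=u_{ij}$. Each of them has $\delta_{ij}\le-(1-\theta)\Delta$.

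Second, divide the sphere into finitely many antipodal pairs of cells, each of positive measure and angular diameter at most $\theta$. Consider an edge $jk\in E_{\rm in}$ such that $\hat t_j$ and $\hat t_k$ lie in antipodal cells, each of normalized measure $\mu$. Select it independently with probability $(1-\theta)\varepsilon/(\alpha\mu)$. By Chernoff's bound every vertex lies on $(1-\theta+o(1))\varepsilon d$ selected edges. Each selected edge has $r_{jk}\ge(|t_j|+|t_k|)\cos\theta$. On the selected edges that avoid $i$, choose $v_{jk}$ to maximize $\ell_v(u_{jk})$, so that $\delta_{jk}=\Delta$.

The first change uses at most one edge at each vertex other than $i$, so the degree bound holds. The edges at $i$, whether changed or omitted, affect $T$ by $o(\Gamma)$. Therefore $T\ge(1-2\theta)\sqrt2\,\Delta\varepsilon d-o(\Gamma)$.

For $b=0$ as well as $b>0$, \eqref{eq:radial} now gives
\[ -\ip{f_i}{\hat t_i}\ge s\sqrt d\,g+(1-2\theta)(1+\sqrt2)\Delta\varepsilon d-o(\Gamma). \]
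By \eqref{eq:ab}, the right side is at least $((1-3\theta)\Phi'-o(1))\Pi/r$. With \eqref{eq:der} and \eqref{eq:weak} this gives $L_*'(h)<0$, which proves (ii). \qed

\section{Conclusion}

On average, the scale constraint of ShapeFit cancels the pull of isotropic errors. As a result the program tolerates any fixed fraction $q<1$ of random outliers along with adversarial ones, and under Gaussian noise its mean error has the optimal order $\sigma(d^{-1/2}+\varepsilon)$. Without noise, exact recovery of Gaussian locations ends on the curve $\Phi=1$, where a single remote camera is pushed outward.

The threshold of Theorem~\ref{thm:phase} is a property of ShapeFit and is not a limit for other estimators. We have also not shown that the factor $\alpha^{-2}$ in the error bound is optimal as $q\to1$, or that the factors $\kappa$ in \eqref{eq:hyp} are necessary.

\end{document}
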